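# Estimation and Inference without Instruments at the Boundary of Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric estimation of a structural function from one time series, when the regressor is endogenous, the model need not be additively separable, and no external instrument is available. The boundary of stationarity decides what can be achieved. If the regressor is an ARFIMA process with $d\in[1/2,3/2)$, or an autoregression whose root is within $o(1/\log n)$ of unity, a reweighted kernel estimator has the rate and limiting distribution that the ordinary estimator would have under random assignment. Its $t$ statistic and an associated specification test are asymptotically pivotal, uniformly in the persistence of the regressor. If instead the regressor is Gaussian with $d<1/2$, no estimator converges at any polynomial rate. The minimax rate is therefore fastest exactly at $d=1/2$. The reweighting is essential: contrary to a conjecture of Duffy and Kasparis (2021, Ann. Statist.), endogeneity can slow the ordinary kernel estimator to the rate $\log n$ when $d=1/2$.

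## 1. Introduction

Nonparametric regression with an endogenous regressor ordinarily requires an instrument, and even then may be an ill-posed problem (Hall and Horowitz, 2005). Wang and Phillips (2009) found a remarkable exception. When the regressor is integrated or nearly integrated (NI), the kernel estimator remains consistent and mixed Gaussian under endogeneity, at the same rate.Their result has been extended to long memory increments by Wang and Phillips (2016), to uniform rates by Duffy (2017), and to tempered increments by Mosaferi and Kaiser (2021). These papers treat additive errors and strongly nonstationary regressors. They leave open how much persistence is needed before instruments can be dispensed with.

Duffy and Kasparis (2021; hereafter DK) supply the natural test case. They study *weakly nonstationary processes* (WNPs), whose variance diverges but which obey no functional limit theorem. The leading examples are $I(1/2)$ processes, whose variance grows like $\log n$, and mildly integrated (MI) autoregressions. For predetermined regressors they show that kernel inference is unaffected by weak nonstationarity (see also Duffy, 2020). In their Remark 4.2(c) they conjecture that immunity to endogeneity also extends to WNPs.

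We take up these questions in the model
$$
y_t=Y_t(x_t),\qquad m(z):=\mathbf EY_t(z). \tag{1}
$$
Here $Y_t(z)$ is the outcome that would obtain if the regressor were set to $z$. It is stationary with short memory, but may depend in an arbitrary way on the shocks that drive $x_t$. The additive model is the case $Y_t(z)=m(z)+u_t$. There are three findings.

1. *The conjecture fails.* For an $I(1/2)$ regressor, the error of the kernel estimator can be of exact order $1/\log n$ (Theorem 4.1).
2. *Endogeneity is nonetheless asymptotically costless for $d\in[1/2,3/2)$.* A reweighted kernel estimator has the exogenous rate, variance and $N[0,1]$ $t$ statistic. This holds uniformly over fractional, MI and NI regressors, and the user need not know which kind generated the data (Theorems 4.2 and 5.1).
3. *The threshold $d=1/2$ is exact.* For Gaussian regressors with $d<1/2$, no estimator converges at a polynomial rate (Theorem 6.1).

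In particular, if $x_t$ is a Gaussian ARFIMA process and $m$ has Hölder smoothness $s$, the minimax error at a point is
$$
\begin{cases}
\text{at least }\exp\{-C(\log n)^{1/(2-2d)}\} & d<1/2,\\
\text{of order }(n/\sqrt{\log n})^{-s/(2s+1)} & d=1/2,\\
\text{of order }n^{-(3/2-d)s/(2s+1)} & 1/2<d<3/2.
\end{cases}\tag{2}
$$
The $I(1/2)$ process is thus the most informative fractional regressor. It is just nonstationary enough to overcome confounding, and it loses only a logarithm relative to an i.i.d. randomised experiment.

The estimator rests on a simple identity. Write $x_t=p_t+S_t$, where $p_t$ is the forecast made $r$ periods earlier. If $r$ exceeds the memory of the outcomes, the pair $(S_t,Y_t(\cdot))$ is independent of $p_t$. Whatever the dependence within that pair, translation invariance gives
$$
\int\mathbf E\Big[K\Big(\frac{u+S_t-x}{h}\Big)Y_t(u+S_t)\Big]du=\int K\Big(\frac{z-x}{h}\Big)m(z)\,dz .
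$$
There would therefore be no endogeneity bias if the forecasts were spread according to Lebesgue measure. Nonstationarity spreads them in roughly this way, but at $d=1/2$ only to logarithmic accuracy. We weight each observation by the reciprocal of the estimated spatial density of its forecast. These weights remove the bias. Since they tend to one, they leave the variance unchanged.

As an identification argument this is not new. The forecast error is a control variable in the sense of Newey, Powell and Vella (1999) and Imbens and Newey (2009), and $m$ is the average structural function of Blundell and Powell (2003). Inverse density weighting appears in Lewbel (2000). Our lower bound reflects the thin-support phenomenon studied by Khan and Tamer (2010).

The contribution is to locate the threshold, and to prove that the correction is costless when the density being inverted is a random occupation density, the horizon diverges, and the form of persistence is unknown. The proofs also use ideas of McLeish (1974), Jeganathan (2004) and Wang (2014), as noted below.

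Section 2 describes the model. Section 3 gives limit theory for reweighted kernel functionals, first under high-level conditions and then for the leading examples. Sections 4 and 5 treat estimation and specification testing, and Section 6 gives the lower bounds. All proofs are in the Appendices.

**Notation.** Limits are as $n\to\infty$. Positive constants $C,c,\delta$ do not depend on $n$ and may change between appearances. $X_n=O^*(b_n)$ means that $X_n=O_p(n^\epsilon b_n)$ for every $\epsilon>0$. The $N[0,v^2]$ density is $\varphi_v$, and $\varphi:=\varphi_1$. "W.p.a.1" means with probability approaching one.

## 2. The structural model and leading examples

Let $\{\eta_t\}_{t\in\mathbb Z}$ be i.i.d. random vectors with first coordinate $\xi_t$. Put $\mathcal F_t:=\sigma(\eta_s:s\le t)$ and $\mathbf E_t:=\mathbf E(\cdot\mid\mathcal F_t)$. The regressor is
$$
x_t=\sum_{j=0}^{t-1}a_j\xi_{t-j}+x_t^-,\qquad a_0=1, \tag{3}
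$$
where $x_t^-$ is $\mathcal F_0$-measurable. Define
$$
\beta_t^2:=\sum_{j<t}a_j^2,\qquad N:=n/\beta_n .
$$
The coefficients, initial conditions and outcome processes may all vary with $n$, provided the constants in the assumptions do not. Our results therefore hold uniformly over the corresponding classes.

**Assumption INN.** $\xi_1$ has mean zero, unit variance and a density of bounded variation. Also $\mathbf Ee^{\lambda\xi_1}\le e^{C\lambda^2}$ for all real $\lambda$.

### 2.1. Outcomes

Fix a finite set $\mathcal X$ in the interior of a compact interval $\mathcal I$.

**Assumption Y.** $Y_t(z)$ is a measurable, time-invariant function of $(z,\eta_t,\eta_{t-1},\dots)$. There is a $\theta\in(0,1)$ such that, for every $r\ge1$, there are time-invariant functions $Y_t^{(r)}(z)$ and $\Delta_t^{(r)}(z)\ge0$ of $(z,\eta_t,\dots,\eta_{t-r+1})$ with:

(i) $\mathbf P\{|Y_t(z)-Y_t^{(r)}(z)|\le\Delta_t^{(r)}(z)\text{ for all }z\in\mathcal I\}\ge1-C\theta^r$;

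(ii) $\mathbf E\Delta_t^{(r)}(z)\le C\theta^r$ and $\mathbf EY_t(z)^4+\mathbf EY_t^{(r)}(z)^4\le C$ for all $z\in\mathcal I$.

**Remark 2.1.** **(a)** Assumption Y restricts memory and moments only. It covers additive errors that are arbitrary functions of finitely many shocks, as in Wang and Phillips (2009).

**(b)** It also covers ARMA errors $u_t$ driven by any function of $\eta_t$ with four moments: truncate the moving average and apply Markov's inequality. If the driving noise has a bounded density, binary responses $Y_t(z)=\mathbf 1\{g(z)>u_t\}$ are covered too, with $\Delta_t^{(r)}(z)=\mathbf 1\{|g(z)-u_t^{(r)}|\le\theta^r\}$.

From now on $r=r_n$ is an integer forecast horizon chosen by the user, with
$$
r/\log n\to\infty,\qquad r\le(\log n)^2 .
$$
For $t>r$ set $p_t:=\mathbf E_{t-r}x_t$ and $S_t:=x_t-p_t=\sum_{j<r}a_j\xi_{t-j}$.

### 2.2. Fractional, MI and NI regressors

**Assumption AF.**

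(i) $\sum_ja_jz^j=c(z)(1-\rho z)^{-d}$. Here $c(0)=1$, and $c(z)$ and $1/c(z)$ are analytic and bounded by $C$ on $|z|\le1+\delta$.

(ii) $d\in[1/2,3/2-\delta]$, $\rho=e^{-1/\kappa}$ with $\kappa\in[r,\infty]$, and $\beta_r/\beta_n\to0$.

(iii) $x_t^-=\sum_{j<t}a_j\iota_{t-j}$, where the $\iota_t$ are $\mathcal F_0$-measurable and $\sum_t\|\iota_t\|_2\le C$.

**Remark 2.2.** **(a)** AF contains the models $(1-\rho L)^dx_t=v_t\mathbf 1\{t>0\}$ in which $v_t$ is a stationary invertible ARMA process. Type II ARFIMA processes have $\kappa=\infty$. MI and NI processes have $d=1$.

**(b)** The condition $\beta_r/\beta_n\to0$ is automatic when $\kappa\ge n^\delta$, by (B.1) below. When $d=1$ it reduces to $\kappa/r\to\infty$.

**(c)** $N$ has order $n/\sqrt{\log n}$ for $I(1/2)$ processes, $n^{3/2-d}$ for $I(d)$ processes with fixed $d>1/2$, and $n/\sqrt\kappa$ for MI processes.

## 3. Limit theory for reweighted kernel functionals

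### 3.1. High-level conditions

Let $\hat p_t$ be an estimate of $p_t$, which may use the whole sample.

**Assumption HL.**

**HL1.** $\|x_t^-\|_2\le C\beta_t$ for $t\le n$.

**HL2.** $\beta_t\le C(t/s)^{1-\delta}\beta_s$ for $1\le s\le t\le n$.

**HL3.** $\beta_r/\beta_J\to0$ for some integer sequence $J=n^{o(1)}$.

**HL4.** $a_j^2\le C\beta_j^2/r$ for $r\le j<n$.

**HL5.** There are $\mathcal F_{t-1}$-measurable $D_t$ with $\sum_tD_t^2=O^*(1)$ such that, w.p.a.1, $|\hat p_t-p_t|\le D_t$ for all $r<t\le n$.

HL2 ensures recurrence, and HL3 expresses nonstationarity. No weak limit is assumed for the regressor or for its spatial density.

Fix a real Schwartz function $W$ whose Fourier transform equals one on $[-1,1]$, that is, a flat-top kernel (Politis and Romano, 1999). With $W_n(u):=(\log n)W(u\log n)$, define
$$
\hat\nu(u):=\sum_{t=r+1}^nW_n(u-\hat p_t),\qquad \omega_t:=\frac{\hat\nu(0)}{\hat\nu(\hat p_t)} .
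$$
Ratios with a zero denominator are set to zero. Unlabelled sums in the main text run over $r<t\le n$.

**Assumption K.** $K$ is bounded and supported on $[-1,1]$, with $\int K=1$. The bandwidth satisfies $h\le n^{-\delta}$ and $hN\ge n^\delta$.

Let $\mathcal X_h$ be the set of points within $h$ of $\mathcal X$, and let $\zeta_t:=(\eta_t,\dots,\eta_{t-r+1})$. Call a sequence of functions $\chi=\chi_n$ *local* if $\chi(z,\cdot)=0$ for $z\notin\mathcal X_h$ and $\sup_z\mathbf E\chi(z,\zeta_t)^4\le C$. Write
$$
\chi_t:=\chi(x_t,\zeta_t),\qquad I(\chi):=\int\mathbf E\chi(z,\zeta_t)\,dz .
$$

**Theorem 3.1.** *Suppose INN, HL and K hold, and $\chi$ is local. Then:*

*(i) $\hat\nu(0)>0$ w.p.a.1, both $\hat\nu(0)/N$ and $N/\hat\nu(0)$ are $O_p(1)$, and $\max_{t:x_t\in\mathcal X_h}|\omega_t|=O^*(1)$.*

*(ii) $\sum\chi_t^q=\hat\nu(0)I(\chi^q)+o_p(hN)$ for $q=1,2$, and $\sum(\omega_t-1)^2\chi_t^2=o_p(hN)$.*

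*(iii) $\sum\omega_t\chi_t-\hat\nu(0)I(\chi)=O_p(\sqrt{hN})$. If $I(\chi^2)\ge ch$, then*
$$
\frac{\sum\omega_t\chi_t-\hat\nu(0)I(\chi)}{[\hat\nu(0)I(\chi^2)]^{1/2}}\overset d\to N[0,1].
$$

In $I(\chi)$ the location $z$ and the shocks $\zeta_t$ are integrated separately. Part (ii) says that nonstationarity decouples them to first order. Part (iii) says that the weights decouple them to the accuracy needed for a central limit theorem.

### 3.2. A forecast that requires no knowledge of persistence

Let $\mathcal B$ be the space of sequences $(b_j)_{r\le j<n}$ that agree with a polynomial in $j$ of degree less than $2r$ on each block $[2^k,2^{k+1})$. Its dimension is $O(r\log n)$. Set
$$
\hat b:=\operatorname*{argmin}_{b\in\mathcal B}\ \sum\Big(x_t-\sum_{j=r}^{t-1}b_jx_{t-j}\Big)^2+\sum_jb_j^2,
\qquad \hat p_t:=\sum_{j=r}^{t-1}\hat b_jx_{t-j}. \tag{4}
$$
This is a single ridge regression. It combines the polynomial lags of Almon (1965) with the multiscale averages of Corsi (2009).

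**Theorem 3.2.** *Under INN and AF, Assumption HL holds with the forecasts (4).*

**Remark 3.1.** AF is narrower than DK's conditions in that it requires an invertible filter and type II initial conditions. HL itself requires neither, provided suitable forecasts are available. INN is also stronger than DK's finite variance assumption. Its tail condition ensures that the forecasts range widely enough to offset every likely value of $S_t$.

## 4. Estimation and inference with an endogenous regressor

Write $K_{th}(x):=K[(x_t-x)/h]$.

### 4.1. The ordinary kernel estimator

Let $\hat m(x):=\sum K_{th}(x)y_t/\sum K_{th}(x)$.

**Theorem 4.1.** *Let $(1-L)^{1/2}x_t=\xi_t\mathbf 1\{t>0\}$ with $\xi_t\sim N[0,1]$, and let $y_t=m(x_t)+\xi_t$ with $m$ Lipschitz. Under K,*
$$
(\log n)[\hat m(x)-m(x)]\overset d\to N[\pi x,\,2\pi].
$$

The estimator is thus consistent, but $(hN)^{1/2}|\hat m(x)-m(x)|\overset p\to\infty$. The conclusion of DK's Theorem 4.2 fails for every bandwidth $h=n^{-a}$ with $a\in(0,1)$, and the usual confidence interval has asymptotic coverage zero.

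### 4.2. The reweighted estimator

Define
$$
\tilde m(x):=\frac{\sum\omega_tK_{th}(x)y_t}{\sum\omega_tK_{th}(x)},\qquad
\tilde s^2(x):=\frac{\sum\omega_t^2K_{th}^2(x)[y_t-\tilde m(x)]^2}{[\sum\omega_tK_{th}(x)]^2},
$$
together with
$$
m_h(x):=\int K(z)m(x+hz)\,dz,\qquad v_n(x):=\int K^2(z)\,\mathbf E[Y_t(x+hz)-m_h(x)]^2dz .
$$

**Theorem 4.2.** *Suppose INN, Y and K hold. Suppose also that HL holds, as it does under AF with the forecasts (4). Then for each $x\in\mathcal X$,*
$$
\tilde m(x)-m_h(x)=O_p[(hN)^{-1/2}].
$$
*If moreover $\operatorname{Var}Y_t(z)\ge c$ on $\mathcal I$, then*
$$
\Big[\frac{\tilde m(x)-m_h(x)}{\tilde s(x)}\Big]_{x\in\mathcal X}\overset d\to N[0,I_{|\mathcal X|}],
\qquad \tilde s^2(x)\sum K_{th}(x)=v_n(x)+o_p(1).
$$

**Remark 4.1.** **(a)** Suppose the outcome process is fixed, with mean and variance continuous at $x$. Then
$$
\Big[\sum K_{th}(x)\Big]^{1/2}[\tilde m(x)-m_h(x)]\overset d\to N\Big[0,\ \operatorname{Var}Y_t(x)\int K^2\Big].
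$$
This is the self-normalised form of the limit that DK obtain for a predetermined regressor. Endogeneity, serial correlation and the estimation of the weights all leave it unchanged.

**(b)** If $m$ is Hölder of order $s$ and $\int z^jK(z)dz=0$ for integers $1\le j<s$, then $m_h(x)-m(x)=O(h^s)$. The choice $h\asymp N^{-1/(2s+1)}$ gives the rate $N^{-s/(2s+1)}$. If $Nh^{2s+1}\to0$, the interval $\tilde m(x)\pm1.96\,\tilde s(x)$ covers $m(x)$ with asymptotic probability 95 per cent.

**(c)** The parameters $d$ and $\kappa$ may drift arbitrarily within AF. This includes $d_n\downarrow1/2$ at any speed, and all sequences between mild and near integration.

## 5. Specification testing under endogeneity

Consider DK's null hypothesis $\mathcal H_0:m=\mu+\gamma g$ for some $(\mu,\gamma)$. We take $g$ to be known, continuous, and not constant on $\mathcal X$. DK's test uses least squares estimates of $(\mu,\gamma)$, which under endogeneity can converge as slowly as $1/\log n$ (their Remark 4.1(c)). We therefore use the minimum distance statistic
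$$
\tilde F:=\min_{\mu,\gamma}\sum_{x\in\mathcal X}\frac{[\tilde m(x)-\mu-\gamma g_h(x)]^2}{\tilde s^2(x)},
\qquad g_h(x):=\int K(z)g(x+hz)\,dz .
$$

**Theorem 5.1.** *Suppose all the conditions of Theorem 4.2 hold and $|\mathcal X|\ge3$. Under $\mathcal H_0$, $\tilde F\overset d\to\chi^2_{|\mathcal X|-2}$. If $m$ is a fixed continuous function that agrees with no $\mu+\gamma g$ on $\mathcal X$, then $\tilde F\overset p\to\infty$.*

No undersmoothing is required, and one critical value serves for all regressors satisfying AF.

## 6. Lower bounds and the boundary of stationarity

In this section $\eta_t=(\xi_t,e_t)$ is standard bivariate normal and $x_t^-=0$. Fix $x\in\mathcal X$, $s>0$ and $\theta\in(0,1)$. Let $\mathcal Y$ be the class of outcome processes that satisfy Y with this $\theta$ and a fixed, sufficiently large $C$, and for which $m$ has Hölder-$s$ norm at most one on $\mathcal I$. Call $\epsilon_n$ a *lower bound* if
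$$
\liminf_{n\to\infty}\ \inf_{\check m}\ \sup_{\mathcal Y}\ \mathbf P\{|\check m-m(x)|\ge\epsilon_n\}\ge1/4 .
$$
The infimum is over all estimators based on $(x_t,y_t)_{t\le n}$, including those that know the filter.

**Theorem 6.1.**

*(i) Under AF, $cN^{-s/(2s+1)}$ is a lower bound. The estimator $\tilde m(x)$, tuned as in Remark 4.1(b), attains this rate uniformly over $\mathcal Y$.*

*(ii) For any filter in (3), and any integers $l=l_n\le n$ with $l\to\infty$, a lower bound is*
$$
\exp\{-Cl-C(\beta_n^2/\beta_l^2-1)\log n\}.
$$

**Remark 6.1.** **(a)** For an $I(d)$ process with $d<1/2$, we have $\beta_n^2-\beta_l^2\le Cl^{2d-1}$. Taking $l=\lceil(\log n)^{1/(2-2d)}\rceil$ gives the first line of (2). That bound tends to zero more slowly than any power of $n$.

**(b)** For an AR(1) process with root $e^{-1/\kappa}$ and $\kappa=o(\log n)$, take $l=\lceil\sqrt{(1+\kappa)\log n}\,\rceil$. The lower bound is again $n^{-o(1)}$. If instead $\kappa/\log n\to\infty$, then AF holds for a suitable $r$. Among MI processes the threshold is therefore $\operatorname{Var}(x_n)\asymp\log n$, which is exactly the growth rate of an $I(1/2)$ process.

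**(c)** Part (ii) uses nonseparable alternatives, so it makes no claim about the additive submodel. Nor do we claim that it is attained.

## Appendix A. Proofs under high-level conditions

Throughout, $n$ is large. Call $t$ a *visit* if $x_t\in\mathcal X_h$. Since $a_0=1$ and $\xi_t$ has a bounded density,
$$
\mathbf P\{x_t\in\mathcal X_h\mid\mathcal F_{t-1}\}\le Ch. \tag{A.1}
$$
As $Jh\to0$, w.p.a.1 there is no visit at times $t\le J$. In this appendix unlabelled sums accordingly run over $J<t\le n$.

For such $t$ write $p_t=T_t+Z_t$, where $T_t:=\sum_{j=r}^{J-1}a_j\xi_{t-j}$ and $Z_t$ is $\mathcal F_{t-J}$-measurable. Then $\zeta_t$, $T_t$ and $\mathcal F_{t-J}$ are independent. Let $f$ and $\sigma^2$ be the density and variance of $T_t$. By HL3, $\sigma\sim\beta_J$ and $\beta_r/\sigma\to0$. Define
$$
\nu(u):=\sum f(u-Z_t),\qquad R:=C_0\beta_r\sqrt{\log n},
$$
with $C_0$ so large that $\mathbf P\{|S_t|>R/2\}\le n^{-10}$. W.p.a.1 every visit has $|p_t|\le R$. Note that $R^2/\sigma^2=o(\log n)$. By HL2 we have $R=n^{o(1)}$, $N\ge cn^\delta$, and
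$$
\sum_{t=1}^l\beta_t^{-1}\le Cl/\beta_l\le C(l/n)^\delta N,\qquad l\le n. \tag{A.2}
$$

### A.1. Technical lemmas

**Lemma A.1.** *Let $\sum_jb_j^2=1$ and $\max_jb_j^2\le1/k$ with $k\ge4$. Let $f_b$ be the density of the finite sum $\sum_jb_j\xi_j$. Then:*

*(i) its characteristic function is bounded in modulus by $(1+c\lambda^2/k)^{-k/2}$;*

*(ii) $\|f_b\|_\infty+\|f_b'\|_\infty+\|f_b'\|_1\le C$;*

*(iii) $f_b(z)\ge e^{-C(1+z^2)}$ whenever $1+z^2\le ck$.*

*Proof.* (i) Let $\psi$ be the characteristic function of $\xi_1$. It satisfies $|\psi(\lambda)|^2=1-\lambda^2+o(\lambda^2)$ near zero, $|\psi(\lambda)|<1$ for $\lambda\ne0$, and $|\psi(\lambda)|\le C/|\lambda|$. Hence $|\psi(\lambda)|^2\le(1+c\lambda^2)^{-1}$ for all $\lambda$. By concavity, $\log(1+cb_j^2\lambda^2)\ge kb_j^2\log(1+c\lambda^2/k)$. Sum over $j$.

(ii) The bound in (i) is at most $(1+c\lambda^2/4)^{-2}$, so Fourier inversion bounds $f_b$, $f_b'$ and $f_b''$. A nonnegative function with bounded second derivative satisfies $|f_b'|\le Cf_b^{1/2}$. Finally, $\int f_b^{1/2}\le C$ by Cauchy–Schwarz and $\int(1+z^2)f_b=2$.

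(iii) By the Lindeberg theorem, (i) and dominated convergence, $\|f_b-\varphi\|_\infty\to0$ as $k\to\infty$, uniformly in $b$. Let $l:=\lfloor z^2\rfloor+1$. If $l/k$ is small enough, the sum splits into $l$ groups with variances in $[1/(2l),2/l]$, and each group has density at least $c\sqrt l$ on $[-3/\sqrt l,3/\sqrt l]$. In the convolution integral, restrict the $i$th partial sum to lie within $1/\sqrt l$ of $iz/l$. This gives $f_b(z)\ge(2/\sqrt l)^{l-1}(c\sqrt l)^l\ge c^l$. ∎

By HL4 the lemma applies, after standardisation and with $k\ge cr$, to $\sum_{j=i}^{l-1}a_j\xi_j$ whenever $i\ge r$ and $\beta_l^2\ge2\beta_i^2$. In particular, for $0\le s\le t-J$, the conditional density $q$ of $p_t$ given $\mathcal F_s$ satisfies
$$
\|q\|_\infty\le C/\beta_{t-s},\qquad\|q'\|_\infty\le C/\beta_{t-s}^2. \tag{A.3}
$$
Taking $s=0$ and using (A.2),
$$
\mathbf E\sum|g(p_t)|\le CN\|g\|_1\qquad\text{for every integrable }g. \tag{A.4}
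$$

We also use the following fact. For adapted, square integrable $\psi_t$, splitting the sum into $J$ martingales according to $t\bmod J$ gives
$$
\mathbf E\Big[\sum(\psi_t-\mathbf E_{t-J}\psi_t)\Big]^2\le J\sum\mathbf E\psi_t^2. \tag{A.5}
$$

**Lemma A.2.**

*(i) $\sup_u\|\nu'(u)\|_2\le CN/\sigma$.*

*(ii) Let $\Omega_\epsilon$ be the event that $\nu(0)\le N/\epsilon$ and $\nu(u)\ge\epsilon Ne^{-Cu^2/\sigma^2}$ for all $|u|\le R$. Then $\lim_{\epsilon\downarrow0}\liminf_n\mathbf P(\Omega_\epsilon)=1$.*

*Proof.* (i) For $J\le s\le t$ and $l:=t-s+J$,
$$
\mathbf E_{s-J}|f'(u-Z_t)|\le C/(\sigma\beta_l).
$$
If $\beta_l^2<2\beta_J^2$, this follows from $\|f'\|_\infty\le C/\sigma^2$. Otherwise $Z_t$ has conditional density at most $C/\beta_l$, and $\|f'\|_1\le C/\sigma$. Now expand $\mathbf E\nu'(u)^2$, apply this bound to the later factor and then to the earlier one, and use (A.2).

(ii) By (A.3), $\mathbf E\nu(0)\le CN$, which gives the upper bound. For the lower bound we first show that $H:=\sum\mathbf 1\{|p_t|\le\sigma\}$ satisfies
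$$
\lim_{\epsilon\downarrow0}\limsup_n\mathbf P\{H<\epsilon\sigma N\}=0. \tag{A.6}
$$
Fix $k$ and $A$. For $1\le i\le k$ put $n_i:=\lfloor4^{-i}n\rfloor$ and $N_i:=n_i/\beta_{n_i}\ge c4^{-k}N$. Let $H_i$ be the part of $H$ coming from $t\in(n_i/2,n_i]$. Call $i$ *good* if at least half of these $t$ have $|\mathbf E_{n_{i+1}}p_t|\le A\beta_{n_i}$.

By HL1 and Markov's inequality, each $i$ fails to be good with probability at most $C/A^2$. So at least $k/2$ indices are good, except with probability at most $C/A^2$.

Given $\mathcal F_{n_{i+1}}$, each of these $p_t$ has variance of order $\beta_{n_i}^2$, by HL2 and HL3. If $i$ is good, Lemma A.1(iii) gives $\mathbf E_{n_{i+1}}H_i\ge c_A\sigma N_i$. By (A.2) and (A.3),
$$
\mathbf E_{n_{i+1}}H_i^2\le C\sigma N_i(J+\sigma N_i)\le C(\sigma N_i)^2 .
$$
By the Paley–Zygmund inequality, a good $i$ has $H_i\ge c_A\sigma N_i/2$ with conditional probability at least some $c_A'>0$. The constants $c_A$ and $c_A'$ do not depend on $k$. Whether $i$ is good is known at time $n_{i+1}$, and $H_i$ is known at time $n_i$. Conditioning successively,
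$$
\limsup_n\mathbf P\{H<c\,c_A4^{-k}\sigma N\}\le C/A^2+(1-c_A')^{k/2}.
$$
Choosing $A$ and then $k$ large proves (A.6).

Next, the two cases in (i) also give $\sup_z\mathbf P\{|Z_t-z|\le\sigma\}\le C\sigma/\beta_t$. Hence, for any $A'$,
$$
\mathbf E\sum\mathbf 1\{|p_t|\le\sigma,\ |T_t|>A'\sigma\}\le C\sigma N/A'^2 .
$$
Take $\epsilon$ small and then $A'$ large. With probability as near one as desired, at least $\epsilon\sigma N/2$ indices have $|Z_t|\le(A'+1)\sigma$. Apply Lemma A.1(iii) to the corresponding terms of $\nu(u)$. This is allowed for $|u|\le R$ because $R^2/\sigma^2=o(r)$. ∎

Define $w(u):=\nu(0)/\nu(u)$ on $[-R,R]$, and extend it continuously by constants outside that interval. Since $R^2/\sigma^2=o(\log n)$, Lemma A.2 gives
$$
\sup_{|u|\le R}N/\nu(u)=O^*(1),\qquad\sup_uw(u)=O^*(1). \tag{A.7}
$$
Let $\nu^\circ(u):=\sum W_n(u-p_t)$ and $\bar\omega_t:=\nu(0)/\hat\nu(\hat p_t)$.

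**Lemma A.3.**

*(i) $\sup_{|u|\le R+1}\{|\hat\nu(u)-\nu^\circ(u)|+|\nu^\circ(u)-\nu(u)|\}=O^*(N^{1/2})$.*

*(ii) $\sum_{\text{visits}}[\bar\omega_t-w(p_t)]^2=O^*(h)$.*

*Proof.* (i) We have $\sum\mathbf E_{t-J}W_n(u-p_t)=(W_n*\nu)(u)$. By (A.4) and (A.5), both $G:=\nu^\circ-W_n*\nu$ and $G'$ have second moment at most $CJN(\log n)^3$ at each point. The inequality $\sup G^2\le C\int(G^2+G'^2)$ on $[-R-1,R+1]$ gives $\sup|G|=O^*(N^{1/2})$.

The Fourier transform of $W_n$ equals one for $|\lambda|\le\log n$. So Lemma A.1(i) with $k=\log n$ gives
$$
\|W_n*\nu-\nu\|_\infty\le Cn\int_{|\lambda|>\log n}(1+c\lambda^2/\log n)^{-(\log n)/2}d\lambda\to0 .
$$

It remains to bound $\hat\nu-\nu^\circ$. There are $O^*(1)$ terms with $t\le J$ or $D_t>1$, and each is $O(\log n)$. Let $\Phi(z):=\sup_{|u|\le R+2}|W_n'(u-z)|$, whose $L^1$ and $L^2$ norms are $n^{o(1)}$. W.p.a.1 the other terms total at most $\sum D_t\Phi(p_t)$. This is $O^*(N^{1/2})$ by Cauchy–Schwarz, HL5 and (A.4).

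(ii) The $D_t$ are predictable. Stop just before $\sum_{s\le t}D_s^2$ exceeds $n^\epsilon$ and apply (A.1). This gives $\sum_{\text{visits}}D_t^2=O^*(h)$. In particular, w.p.a.1 every visit has $|\hat p_t|\le R+1$.

On $[-R-1,R+1]$ we have $|(\nu^\circ)'|\le\sum\Phi(p_t)=O^*(N)$. By (i) and (A.7), uniformly over visits,
$$
|\hat\nu(\hat p_t)/\nu(p_t)-1|\le O^*(1)(N^{-1/2}+D_t)=o_p(1).
$$
Thus $|\bar\omega_t-w(p_t)|\le O^*(1)(N^{-1/2}+D_t)$. Square and sum, noting that by (A.4) there are $O_p(hN)$ visits. ∎

The next lemma is an approximation of the kind introduced by Jeganathan (2004); compare DK's Lemma A.3.

**Lemma A.4.** *Let $\Lambda:=\nu(0)/N$ and $\Lambda_\epsilon:=N^{-1}\sum\varphi_{\epsilon\beta_n}(p_t)$. Then $\Lambda-\Lambda_\epsilon\to0$ in probability, as $n\to\infty$ and then $\epsilon\downarrow0$.*

*Proof.* By Lemma A.3(i) it suffices to bound $\sum g(p_t)$, where $g(z):=W_n(-z)-\varphi_{\epsilon\beta_n}(z)$. This function satisfies
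$$
\int g=0,\quad\|g\|_1\le C,\quad\|g\|_\infty\le C\log n,\quad\int|zg(z)|dz\le C(1+\epsilon\beta_n).
$$
Fix $\gamma\in(0,1)$ and $s\le t$. We bound $|\mathbf E_sg(p_t)|$ in three ranges, using (A.3) in the last two:

- by $C\log n$ when $t-s<J$;
- by $C/\beta_{t-s}$ when $J\le t-s\le\gamma n$;
- by $C(1+\epsilon\beta_n)/(\gamma\beta_n)^2$ when $t-s>\gamma n$, using $\int g=0$ and HL2.

Then (A.2) and (A.4) give
$$
N^{-2}\,\mathbf E\Big[\sum g(p_t)\Big]^2\le C(\gamma^\delta+\epsilon/\gamma^2)+o(1).
$$
Take $\gamma=\epsilon^{1/3}$. ∎

### A.2. Proof of Theorem 3.1

By Lemmas A.2 and A.3, $\hat\nu(0)/\nu(0)\overset p\to1$. Part (i) follows from these lemmas and (A.7). Since $\omega_t=\bar\omega_t\hat\nu(0)/\nu(0)$, it suffices to prove (ii) and (iii) with $(\bar\omega_t,\nu(0))$ in place of $(\omega_t,\hat\nu(0))$.

*Step 1: preliminary bounds.* Put $Q_\chi(u):=\mathbf E\chi(u+S_t,\zeta_t)$, so that $\mathbf E_{t-r}\chi_t=Q_\chi(p_t)$. By Fubini's theorem and translation invariance,
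$$
\int Q_\chi=I(\chi). \tag{A.8}
$$
With (A.4), this gives $\sum\mathbf E|\chi_t|^q\le ChN$ for $1\le q\le4$. The same substitution, Cauchy–Schwarz and the sub-Gaussian tail of $S_t$ give, for $q=1,2$ and $v\ge0$,
$$
\int_{|u|\ge v}Q_{|\chi|^q}(u)\,du\le C\int_{\mathcal X_h}\mathbf P\{|z-S_t|\ge v\}^{1/2}dz\le Che^{-cv^2/\beta_r^2}. \tag{A.9}
$$

Suppose $\psi_t$ is adapted and vanishes unless $t$ is a visit. Then (A.1) implies $(\mathbf E_{t-1}\psi_t)^2\le Ch\,\mathbf E_{t-1}\psi_t^2$. Applying (A.5) to $\mathbf E_{t-1}\psi_t$,
$$
\mathbf E\Big[\sum(\mathbf E_{t-1}\psi_t-\mathbf E_{t-J}\psi_t)\Big]^2\le CJh\sum\mathbf E\psi_t^2 . \tag{A.10}
$$
Since $Jh\to0$, (A.5) holds for such $\psi_t$ with a constant in place of $J$.

Define the random signed measure
$$
M(B):=\sum\chi_t\mathbf 1\{p_t\in B\}-\int_BQ_\chi(u)\nu(u)\,du .
$$
The integral equals $\sum\mathbf E_{t-J}[\chi_t\mathbf 1\{p_t\in B\}]$. Hence, by (A.4), (A.9) and (A.10),
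$$
\mathbf EM(B)^2\le ChNe^{-cv^2/\beta_r^2}\quad\text{if }B\subset\{|u|\ge v\}, \tag{A.11}
$$
$$
M(\mathbb R)=\sum(\chi_t-\mathbf E_{t-1}\chi_t)+o_p(\sqrt{hN}). \tag{A.12}
$$

*Step 2: proof of (ii).* For $q=1,2$, Step 1 gives $\sum\chi_t^q=\int Q_{\chi^q}\nu+O_p(\sqrt{hN})$. By Lemma A.2(i) and (A.9),
$$
\mathbf E\int|Q_{\chi^q}(u)|\,|\nu(u)-\nu(0)|\,du\le ChN\beta_r/\sigma=o(hN).
$$
With (A.8), this proves the first claim.

On $\Omega_\epsilon$, for $|u|<R$,
$$
|w'(u)|\le\epsilon^{-3}N^{-1}e^{Cu^2/\sigma^2}|\nu'(u)|. \tag{A.13}
$$
So for each $\gamma>0$ we have $\int|w'(u)|e^{-\gamma u^2/\beta_r^2}du=O_p(\beta_r/\sigma)$. As $w(0)=1$, it follows that $|w(u)-1|\le o_p(1)e^{\gamma u^2/\beta_r^2}$, uniformly in $u$. For small $\gamma$, (A.4) and (A.9) give $\mathbf E\sum e^{2\gamma p_t^2/\beta_r^2}\chi_t^2\le ChN$. Together with Lemma A.3(ii), this proves the second claim.

*Step 3: removal of the bias.* By Lemma A.3(ii) and Cauchy–Schwarz,
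$$
\sum\bar\omega_t\chi_t=\sum w(p_t)\chi_t+o_p(\sqrt{hN}).
$$
The function $w$ depends on the whole sample, so we use the pathwise identity
$$
\begin{aligned}
\sum w(p_t)\chi_t={}&\int wQ_\chi\nu+M(\mathbb R)\\
&+\int_0^Rw'(u)M((u,\infty))\,du-\int_{-R}^0w'(u)M((-\infty,u))\,du .
\end{aligned}
$$
On $[-R,R]$ we have $w\nu=\nu(0)$. Outside it, $\int|Q_\chi|\le Cn^{-5}$, $\nu\le Cn$ and $w=O^*(1)$. By (A.8) the first term is therefore $\nu(0)I(\chi)+o_p(1)$.

For the last two terms, combine (A.11), (A.13), Lemma A.2(i) and Cauchy–Schwarz. Their expected absolute value on $\Omega_\epsilon$ is at most
$$
C\epsilon^{-3}\frac{\sqrt{hN}}{\sigma}\int e^{Cu^2/\sigma^2-cu^2/\beta_r^2}du=O\Big(\frac{\beta_r}{\sigma}\sqrt{hN}\Big).
$$
With (A.12), we conclude that
$$
\sum\bar\omega_t\chi_t-\nu(0)I(\chi)=\sum(\chi_t-\mathbf E_{t-1}\chi_t)+o_p(\sqrt{hN}). \tag{A.14}
$$
The martingale on the right has variance $O(hN)$, which proves the first claim in (iii).

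*Step 4: asymptotic normality.* As in Wang (2014), the point is that the martingale is asymptotically orthogonal to the information that determines its random variance. Put
$$
X_t:=(\chi_t-\mathbf E_{t-1}\chi_t)/[NI(\chi^2)]^{1/2}.
$$
By Steps 1 and 2, $\sum X_t^2=\Lambda+o_p(1)$, $\sum\mathbf EX_t^2\le C$ and $\sum\mathbf EX_t^4\to0$.

Fix $\lambda\in\mathbb R$ and a Lipschitz function $F$ on $[0,\infty)$ that vanishes beyond some $A$. Following McLeish (1974), define the martingale
$$
\Pi_t:=\prod_{J<s\le t}\Big(1+\mathrm i\lambda X_s\mathbf 1\Big\{\sum_{J<j<s}X_j^2\le A+1\Big\}\Big).
$$
It satisfies $|\Pi_t-\Pi_{t-1}|\le C|X_t|$, and so $\mathbf E|\Pi_n|^2\le C$.

The variable $\Lambda_\epsilon$ depends on $\eta_t$ only through $\xi_t$. It is Lipschitz in $\xi_t$ with constant at most
$$
CN^{-1}(\epsilon\beta_n)^{-2}\sum_{j<n}|a_j|\le C\epsilon^{-2}n^{-1/2}.
$$
Hence $|(\mathbf E_t-\mathbf E_{t-1})F(\Lambda_\epsilon)|\le C_\epsilon n^{-1/2}(1+|\xi_t|)$. By orthogonality of martingale increments, and (A.4) and (A.8) applied to $|\chi|(1+|\xi_t|)$,
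$$
|\mathbf E(\Pi_n-1)F(\Lambda_\epsilon)|\le C_\epsilon n^{-1/2}\sum\mathbf E|X_t|(1+|\xi_t|)\le C_\epsilon(hN/n)^{1/2}\to0 .
$$
Lemma A.4 now gives $\mathbf E(\Pi_n-1)F(\Lambda)\to0$.

On $\{F(\Lambda)\ne0\}$ we have $\Pi_n=\exp(\mathrm i\lambda\sum X_t+\lambda^2\Lambda/2)+o_p(1)$. Therefore every subsequential limit $(\Sigma,\Lambda_\infty)$ of the tight sequence $(\sum X_t,\Lambda)$ satisfies
$$
\mathbf E[e^{\mathrm i\lambda\Sigma}\mid\Lambda_\infty]=e^{-\lambda^2\Lambda_\infty/2}.
$$
By Lemma A.2(ii), $\Lambda_\infty>0$ almost surely. Thus $\Lambda^{-1/2}\sum X_t\overset d\to N[0,1]$, and (A.14) completes the proof. ∎

## Appendix B. Proofs under low-level conditions

*Proof of Theorem 3.2.*

**HL1.** We have $\|x_t^-\|_2\le C\max_{j<t}|a_j|\le C\beta_t$.

**HL2–HL4.** The coefficients $\phi_j$ of $(1-z)^{-d}$ satisfy the following, uniformly in $d$: $\phi_j\asymp(j+1)^{d-1}$; $\phi_{j-i}/\phi_j\le C(1+i)$; and $\phi_{j-i}/\phi_j\to1$ as $j\to\infty$ for fixed $i$. The coefficients $c_i$ of $c(z)$ decay geometrically. By dominated convergence,
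$$
\frac{a_j}{\rho^j\phi_j}=\sum_{i\le j}c_i\rho^{-i}\frac{\phi_{j-i}}{\phi_j}=c(1)+o(1)\qquad\text{as }j,\kappa\to\infty .
$$
So $|a_j|\le C\rho^j(j+1)^{d-1}$ for all $j$, with a matching lower bound for $j\ge j_0$. Consequently
$$
\beta_t^2\asymp B(t\wedge\kappa),\qquad B(u):=1+\int_1^uv^{2d-2}dv\ge cu^{2d-1}. \tag{B.1}
$$

For $s\le t$,
$$
B(t)/B(s)\le1+C\int_1^{t/s}v^{2d-2}dv\le C(t/s)^{2-2\delta},
$$
which gives HL2. For $j\ge r$ we have $a_j^2\le C(j\wedge\kappa)^{2d-2}\le C\beta_j^2/r$, which is HL4.

For HL3 take $J:=\lceil\exp\sqrt{\log n}\,\rceil$. If $\kappa\le J$, then $\beta_J\asymp\beta_n$ and AF(ii) applies. Otherwise, convexity of $y\mapsto B(e^y)$ gives $B(J)/B(r)\ge c\log J/\log r\to\infty$.

**HL5: approximation.** The function $\alpha(z):=(1-\rho z)^d/c(z)=\sum_j\alpha_jz^j$ is bounded and analytic on the disc $|z|\le1+\delta$, slit along $[1/\rho,1+\delta]$. Hence $\sum_j\alpha_j^2\le C$. Cauchy's formula on the slit disc gives
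$$
\alpha_j=\int_1^{1+\delta}u^{-j}\mu(du)+O[(1+\delta)^{-j}],
$$
where $\mu$ has total variation at most $C$.

For $j\ge r$ let $b_j:=-\sum_{i<r}a_i\alpha_{j-i}$. These are the coefficients of $1-\alpha(z)\sum_{i<r}a_iz^i$, whose first $r$ coefficients vanish. Since $\sum_{j<t}\alpha_jx_{t-j}=\xi_t+\iota_t$,
$$
p_t=\sum_{j=r}^{t-1}b_jx_{t-j}+\sum_{i<r}a_i\iota_{t-i}.
$$

The space $\mathcal B$ imposes no restriction on blocks with $2^k\le2r$. Consider a block with $2^k>2r$. For $u\ge1$ and $i<r$, the entire function $j\mapsto u^{-(j-i)}$ has modulus at most one on the disc with centre $3\cdot2^{k-1}$ and radius $2^k$. On the block, it is therefore within $2\cdot4^{-r}$ of its Taylor polynomial of degree $2r-1$.

Also $\sum_{i<r}|a_i|\le Cr^{3/2}$ and $r/\log n\to\infty$. So the orthogonal projection $b^*$ of $(b_j)_{r\le j<n}$ on $\mathcal B$ satisfies
$$
\|b-b^*\|\le n^{-10},\qquad\|b^*\|\le\|b\|\le Cr^{3/2}.
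$$

Let $z_t$ be the projection on $\mathcal B$ of the lag vector $(x_{t-j}\mathbf 1\{j<t\})_j$, written in orthonormal coordinates. Then $p_t=z_t'b^*+\varepsilon_t$, where $z_t$ and $\varepsilon_t$ are $\mathcal F_{t-r}$-measurable. Moreover $\sum_t\varepsilon_t^2=O_p(r^3)$ and $\sum_t\|z_t\|^2=O_p(n^4)$.

**HL5: estimation.** Put $V_t:=I+\sum_{r<s\le t}z_sz_s'$, $V:=V_n$ and $\|v\|_A^2:=v'Av$. W.p.a.1, $\log\det V\le Cr(\log n)^2$.

We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). It states that if $z_t$ is predictable and $\upsilon_t$ is adapted and conditionally sub-Gaussian with variance proxy $\varsigma^2$, then with probability at least $1-\epsilon$,
$$
\Big\|\sum_tz_t\upsilon_t\Big\|_{V^{-1}}^2\le\varsigma^2\,[\log\det V+2\log(1/\epsilon)].
$$
Apply this for each $i<r$, with $\upsilon_t=\xi_{t-i}$, filtration $\{\mathcal F_{t-i}\}$ and $\epsilon=1/n$. Since $\hat b-b^*=V^{-1}[\sum_tz_t(S_t+\varepsilon_t)-b^*]$, w.p.a.1
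$$
\|\hat b-b^*\|_V\le\sum_{i<r}|a_i|\Big\|\sum_tz_t\xi_{t-i}\Big\|_{V^{-1}}+\Big(\sum_t\varepsilon_t^2\Big)^{1/2}+\|b^*\|\le(\log n)^6 .
$$
As $V\succeq V_t$, we may take $D_t:=|\varepsilon_t|+(\log n)^6\|z_t\|_{V_t^{-1}}$, which is predictable. Finally,
$$
\sum_t\|z_t\|_{V_t^{-1}}^2=\sum_t\Big(1-\frac{\det V_{t-1}}{\det V_t}\Big)\le\log\det V,
$$
so $\sum_tD_t^2=O^*(1)$. ∎

## Appendix C. Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Here $a_j\sim(\pi j)^{-1/2}$ and $\beta_n^2\sim\pi^{-1}\log n$. For this process DK's Theorem 3.4 states that
$$
(hN)^{-1}\sum K_{th}(x)\overset p\to(2\pi)^{-1/2}\int K,
$$
and likewise with $|K|$ in place of $K$. The variation of $m$ thus contributes only $O_p(h)$ to the error.

Put $\mu_t:=x_t-\xi_t$ and $g(\mu):=-\int K(z)\varphi'(x+hz-\mu)\,dz$, which is uniformly bounded. Then $\mathbf E_{t-1}K_{th}(x)\xi_t=hg(\mu_t)$, and a martingale variance bound gives
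$$
\frac1{nh}\sum K_{th}(x)\xi_t=\frac1n\sum g(\mu_t)+O_p[(nh)^{-1/2}].
$$
Discard the terms with $t\le n/(\log n)^2$, at a cost of $O(\beta_n^{-4})$. For the remaining terms, $\beta_t\sim\beta_n$ uniformly, and
$$
\mathbf Eg^{(k)}(\mu_t)=(-1)^{k+1}\int K(z)\varphi_{\beta_t}^{(k+1)}(x+hz)\,dz .
$$
The Hermite expansion of $g(\mu_t)$ is therefore
$$
g(\mu_t)=(2\pi)^{-1/2}\beta_n^{-3}\,[x+o(1)-(1+o(1))\mu_t]+R_t,
$$
where the $o(1)$ terms are deterministic and uniform, and $R_t$ has Hermite rank at least two. Since $\|\varphi^{(k)}\|_\infty\le\sqrt{k!}$, the $k$th normalised Hermite coefficient is at most $C\beta_n^{-2}\sqrt{k+1}$ in absolute value.

For $s\ne t$, the correlation of $\mu_s$ and $\mu_t$ satisfies $0\le\varrho_{st}\le C\beta_n^{-2}\log(2n/|t-s|)$. If $|t-s|\ge n/(\log n)^4$, then $\varrho_{st}\le1/2$, and so $|\mathbf ER_sR_t|\le C\beta_n^{-4}\varrho_{st}^2$. The other pairs form a fraction $O(\beta_n^{-8})$ of the total and have bounded covariance. Hence $n^{-1}\sum R_t=O_p(\beta_n^{-4})$.

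Finally, $\sum_{j\le k}a_j\sim2\sqrt{k/\pi}$ and all covariances are nonnegative. So the Gaussian variable $n^{-1}\sum(1+o(1))\mu_t$ has variance tending to $2/\pi$. Thus $\beta_n^2[\hat m(x)-m(x)]\overset d\to N[x,2/\pi]$, which is the claim. ∎

*Proof of Theorem 4.2.* Since $r/\log n\to\infty$, $\theta^r$ is smaller than any power of $1/n$. By Y, (A.4) and (A.8),
$$
\sum_{\text{visits}}|y_t-Y_t^{(r)}(x_t)|=O_p(n^{-2}),\qquad\sup_{z\in\mathcal I}\|Y_t(z)-Y_t^{(r)}(z)\|_2=O(n^{-2}).
$$
The weights at visits are $O^*(1)$. We may therefore replace $Y$ by $Y^{(r)}$ throughout, including in $m_h$ and $v_n$.

The functions $K[(z-x)/h]$ and
$$
\chi^x(z,\zeta_t):=K[(z-x)/h]\,[Y_t^{(r)}(z)-m_h(x)]
$$
are local, with $I(\chi^x)=0$ and $I[(\chi^x)^2]=hv_n(x)$. By Theorem 3.1, both $\sum\omega_tK_{th}(x)$ and $\sum K_{th}(x)$ equal $h\hat\nu(0)[1+o_p(1)]$. Hence
$$
\tilde m(x)-m_h(x)=\frac{\sum\omega_t\chi_t^x}{h\hat\nu(0)[1+o_p(1)]}=O_p[(hN)^{-1/2}].
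$$
By this rate, Theorem 3.1(ii) and the triangle inequality in $\ell^2$,
$$
\sum\omega_t^2K_{th}^2(x)[y_t-\tilde m(x)]^2=\sum(\chi_t^x)^2+o_p(hN)=h\hat\nu(0)v_n(x)+o_p(hN).
$$
This proves the claim about $\tilde s^2(x)$.

For joint normality, apply Theorem 3.1(iii) to $\chi:=\sum_x\lambda_xv_n(x)^{-1/2}\chi^x$, where $\sum_x\lambda_x^2=1$. The $\chi^x$ have disjoint supports, so $I(\chi^2)=h$. The Cramér–Wold device completes the proof. ∎

## Appendix D. Proofs of Theorems 5.1 and 6.1

*Proof of Theorem 5.1.* Pass to a subsequence along which each $v_n(x)$ converges, necessarily to some $v(x)\in(0,\infty)$. Under $\mathcal H_0$ we have $m_h=\mu+\gamma g_h$. So $\tilde F$ is the squared distance from the vector of $t$ statistics to the plane spanned by $[1/\tilde s(x)]_x$ and $[g_h(x)/\tilde s(x)]_x$.

Since $h\hat\nu(0)\tilde s^2(x)\overset p\to v(x)$, this plane converges in probability to a nonrandom plane. The $\chi^2$ limit follows from Theorem 4.2. Under the alternative, $\tilde F/[h\hat\nu(0)]$ has a positive probability limit, and $h\hat\nu(0)\overset p\to\infty$. ∎

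*Proof of Theorem 6.1.* We use the two-point method. If two members of $\mathcal Y$ generate data laws within total variation distance $1/2$, then half the difference between their values of $m(x)$ is a lower bound. In both parts the first member is $Y_t(z)=e_t$.

(i) Attainment follows from Theorem 4.2 and Remark 4.1(b), because the outcome process there may vary with $n$. For the lower bound, let $h:=N^{-1/(2s+1)}$ and
$$
Y_t(z):=e_t+c_1h^s\Psi_0[(z-x)/h],
$$
where $\Psi_0$ is smooth, supported on $[-1,1]$, and has $\Psi_0(0)=1$. The density of $x_t$ is at most $1/\beta_t$. By (A.2), the Kullback–Leibler divergence between the two data laws is at most $Cc_1^2h^{2s+1}N=Cc_1^2$. Take $c_1$ small and apply Pinsker's inequality.

(ii) Put $\tau^2:=\beta_n^2-\beta_l^2$, $u:=2\tau\sqrt{\log n}$ and $S_t^{(l)}:=\sum_{j<l}a_j\xi_{t-j}$. Let $\Psi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Take
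$$
Y_t(z):=e_t+\theta^l\,\Psi(S_t^{(l)}-z-u).
$$
This process belongs to $\mathcal Y$ for large $n$. For horizons of at least $l$ it is its own approximation in Y. For shorter horizons it is within $\theta^l$ of $e_t$. Each of its derivatives in $z$ is $O(\theta^l)$.

For $l\le t\le n$, the variable $S_t^{(l)}-x_t$ is centred Gaussian with variance at most $\tau^2$. So with probability at least $1-1/n$ it is at most $u$ for all these $t$, and then $y_t=e_t$ for all these $t$.

Conditionally on $\{\xi_t\}$, the observations with $t<l$ contribute a Kullback–Leibler divergence of at most $l\theta^{2l}/2\to0$. The total variation distance between the two data laws therefore tends to zero.

On the other hand, $\beta_l\ge1$ and the Gaussian tail bound give
$$
m(x)\ge\theta^l\,\mathbf P\{S_t^{(l)}\ge x+u+1\}\ge c\,\theta^l\exp(-C\tau^2\beta_l^{-2}\log n).
$$
Since $l\to\infty$, the factor $c\,\theta^l$ is at least $e^{-Cl}$, which proves the claim. ∎
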